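\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\sw}{\mathsf w}
\newcommand{\sg}{\mathsf g}
\newcommand{\sh}{\mathsf h}
\newcommand{\su}{\mathsf u}
\newcommand{\se}{\mathsf e}
\newcommand{\sW}{\mathsf W}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sU}{\mathsf U}
\newcommand{\sO}{\mathsf O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
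\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{The law of the multi-class teacher-student perceptron\\ in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica solution of the multi-class teacher-student perceptron describes one typical row of the learnt weights and one typical local field. Existing theorems confirm it for averages over rows, or for a fixed number of rows. We determine the joint law of \emph{all} weights and \emph{all} local fields, up to a vanishing error in total variation. It is the product of the replica laws, conditioned on finitely many identities and reweighted by the exponential of an explicit quadratic form in finitely many empirical moments. The loss and the regulariser are convex and may be non-smooth or take infinite values. It follows that, in dimension $d$, any $o(d)$ rows are asymptotically independent, and that this range is sharp. We also obtain Poisson limits for extreme rows and explicit Gaussian fluctuations for all square-integrable observables. For the ridge-regularised cross-entropy and square losses we verify every hypothesis, for any number of classes.
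\end{abstract}

\section{Introduction}
The teacher-student perceptron goes back to Gardner and Derrida \cite{GD}. With two classes, the predictions of statistical physics for convex empirical risk minimisation (ERM) have been proved by Gaussian comparison \cite{TAH,AKLZ}. Cornacchia, Mignacco, Veiga, Gerbelot, Loureiro and Zdeborov\'a \cite{source} treated $k$ classes, using the message-passing method of \cite{Lou}. Their Theorem 2.1 states that pseudo-Lipschitz observables of the estimator and of its local fields converge in probability to their replica values. It assumes a differentiable loss, a differentiable strongly convex regulariser, and a unique solution of a system of matrix equations.

Several works have since extended this law of large numbers. Asgari, Montanari and Saeed \cite{AMS} use the Kac--Rice formula to obtain exponential deviation bounds and uniqueness criteria for smooth losses. Ghane, Malik and Hassibi \cite{GMH} prove a Gaussian min-max theorem for matrix variables, which gives limits of optimal values and of test functions without strong convexity. The comparison method of \cite{frozen} gives the empirical law of the rows and the asymptotic independence of a fixed number of them. Normal limits are known for null coordinates in multinomial regression \cite{TB}, for linear functionals of smooth estimators \cite{Louart}, and for the risk of least squares \cite{LXW}.

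These results concern particular observables. As far as we know, the law of the estimator itself has not been identified for general convex problems, even with two classes. Our {\bf main contributions} are the following.
\begin{description}
\item[C1] We give an explicit law that approximates, in total variation, the joint law of the teacher, the estimator, the labels and the local fields (Theorem \ref{thm:main}). The approximation is therefore uniform over all bounded measurable test functions. We need no differentiability, no growth condition and no uniqueness of the fixed point.
\item[C2] We find how far the rows are from independent (Corollary \ref{cor:chaos}). Any $o(d)$ rows are independent in total variation. The law of a fraction $\theta<1$ of the rows is contiguous to the product law, and for differentiable problems we compute the limiting distance. The fluctuations of averages follow as well (Corollary \ref{cor:clt}).
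\item[C3] We prove that the fixed point exists for the two losses studied in \cite{source}, so that all results are unconditional there. The generalisation error then deviates from the learning curve by a non-degenerate Gaussian of order $d^{-1/2}$ (Theorem \ref{thm:losses}).
\end{description}

The proof computes the density of the solution of the optimality conditions, as in the Kac--Rice approach \cite{MBB,AMS}. Those works evaluate such densities up to a factor $e^{o(d)}$. The main difficulty here is to reach a factor $1+o(1)$ without smoothness. We borrow three classical devices: interpolation to a decoupled system \cite{Tal}, anticommuting variables for averaging determinants \cite{Efetov}, and Prokhorov's splitting for local limit theorems \cite{Pro}. Analytic continuation in the interpolation parameter then shows that no mass is missed. Panahi \cite{Panahi} proposed a continuation of a different kind, to remove an auxiliary perturbation from training dynamics. The threshold $o(d)$ in C2 is familiar from conditioned i.i.d.\ sequences \cite{DF}.

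\paragraph{The data model ---}
The matrix $X\in\R^{n\times d}$ has i.i.d.\ $\cN(0,1/d)$ entries. The teacher $W^*\in\R^{d\times p^*}$ is independent of $X$ and has rows $w_i^*$. Given the rows $z^*_\mu$ of $Z^*=XW^*$, the labels $y_\mu\in\{1,\dots,k\}$ are drawn independently from a Borel kernel $P_{\rm out}(\cdot|z_\mu^*)$. The model of \cite{source} is $y_\mu=\argmax_l z^*_{\mu l}$.

\paragraph{Empirical risk minimisation ---}
The student computes
\begin{equation}\label{eq:erm}
\hat W=\argmin_{W\in\R^{d\times p}}\ \sum_{\mu=1}^n\ell\big(y_\mu,(XW)_\mu\big)+\sum_{i=1}^d r(w_i),\qquad \hat Z=X\hat W .
\end{equation}
The integers $k,p,p^*$ are fixed, and we write $K=p^*+p$. We study the whole array
\[
\hat\sO=\big((w_i^*,\hat w_i)_{i\le d},\ (y_\mu,z_\mu^*,\hat z_\mu)_{\mu\le n}\big).
\]
It is given a dummy value when \eqref{eq:erm} does not have exactly one minimiser of finite risk.

\paragraph{Generalisation error ---}
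A new input $x\sim\cN(0,I/d)$ is classified by a fixed Borel function of $\hat W^\top x$. Given $W^*$ and $\hat W$, the probability of a mistake is
\[
\varepsilon_{\rm gen}=\mathcal E\big(d^{-1}(W^*,\hat W)^\top(W^*,\hat W)\big).
\]
The function $\mathcal E$ is a Gaussian integral of a bounded function, so it is smooth on positive definite matrices.

\section{Main theoretical results}
Throughout, $\ip ab=\Tr a^\top b$, the Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

\subsection{The law of the empirical risk minimiser}
Fix a matrix $\hat m\in\R^{p\times p^*}$ and positive definite matrices $V,\hat V,\hat q\in\R^{p\times p}$ and $\bQ=\big[\begin{smallmatrix}Q^*&m^\top\\ m&q\end{smallmatrix}\big]\in\R^{K\times K}$.

A \emph{weight row} is a pair $(w^*,\xi)$. Under its replica law, $w^*$ is a teacher row and $\xi\sim\cN(0,\hat q)$ is independent of it. We attach to it
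\[
w=\argmin_x\big\{r(x)+\tfrac12x^\top\hat Vx-(\xi+\hat mw^*)^\top x\big\},\qquad
\rho=\xi+\hat mw^*-\hat Vw\in\partial r(w),\qquad A=\partial_\xi w .
\]
A \emph{sample row} is a triple $(y,z^*,\omega)$. Under its replica law, $(z^*,\omega)\sim\cN(0,\bQ)$ and $y\sim P_{\rm out}(\cdot|z^*)$. We attach to it
\[
z=\argmin_x\big\{\ell(y,x)+\tfrac12(x-\omega)^\top V^{-1}(x-\omega)\big\},\qquad
u=V^{-1}(z-\omega)\in-\partial\ell(y,z),\qquad B=-\partial_\omega u .
\]
For convex $r$ and $\ell$, the maps $\xi\mapsto w$ and $\omega\mapsto-u$ are Lipschitz gradients of convex functions \cite{BC}. Almost everywhere, $A$ and $B$ exist, are symmetric, and satisfy $0\preceq A\preceq\hat V^{-1}$ and $0\preceq B\preceq V^{-1}$. We set them to zero elsewhere. Write $\tilde w=(w^*,w)$ and $\tilde z=(z^*,z)$, both in $\R^K$. The self-consistent equations are
\begin{equation}\label{eq:SE}
\bQ=\E\,\tilde w\tilde w^\top,\quad V=\E A,\qquad
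\hat q=\alpha\E\,uu^\top,\quad \hat V=\alpha\E B,\quad(\hat m,-\hat V)\,\bQ=\alpha\E\,u\,(z^*,\omega)^\top .
\end{equation}
They are the equations of \cite{source}, with the weights $\mathcal Z^*$ absorbed into the expectations and with $f_{\rm out}=u$, as in Appendix C of that paper.

\medskip\noindent\textbf{Assumptions:}
\begin{itemize}
\item[\textbf{(A1)}] The functions $r$ and $\ell(y,\cdot)$ are proper, closed and convex. The probability that \eqref{eq:erm} has several minimisers of finite risk tends to zero.
\item[\textbf{(A2)}] $n=\alpha d+o(\sqrt d)$ with $0<\alpha<\infty$.
\item[\textbf{(A3)}] The teacher rows are i.i.d.\ and sub-Gaussian, and $Q^*=\E\,w^*w^{*\top}\succ0$.
\item[\textbf{(A4)}] The positive definite matrices $\bQ,V,\hat V,\hat q$ and the matrix $\hat m$ solve \eqref{eq:SE}. At least one of the two \emph{curvature events} $\{0\prec A\prec\hat V^{-1}\}$ and $\{0\prec B\prec V^{-1}\}$ has positive probability.
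\end{itemize}

These conditions cover the setting of \cite{source}, whose equations also require the risk to be separable over rows. The statement there presupposes a solution and uses the inverses of $V,\hat V,\hat q$. Then $\bQ\succ0$ follows from $Q^*\succ0$ and $\E\,\xi\tilde w^\top=(0,\hat qV)$. If $r$ is finite and strongly convex, then $A\prec\hat V^{-1}$ and $\xi\mapsto w$ is onto, so $A$ is invertible on a set of positive measure by the area formula. Curvature and uniqueness of the minimiser then hold for every convex loss, including hinge and hard-margin losses. They also hold for every convex $r$, including $r=0$, if $\alpha>1$ and the loss is $C^2$ with positive definite Hessian.

\paragraph{The reference law ---}
A \emph{configuration} consists of $d$ weight rows and $n$ sample rows. Its observable part is $\sO=((\tilde w_i)_i,(y_\mu,\tilde z_\mu)_\mu)$. Under $\PP_0$, the rows are independent and follow their replica laws. For functions $f$ of a weight row and $\hat f$ of a sample row, put
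\[
\mathbb G(f)=d^{-1/2}\Big(\sum_if_i-d\,\E f\Big),\qquad
\hat{\mathbb G}(\hat f)=d^{-1/2}\Big(\sum_\mu\hat f_\mu-\alpha d\,\E\hat f\Big).
\]
Normalise the rows by $\sw=\bQ^{-1/2}\tilde w$, $\sg=\hat q^{-1/2}\xi$, $\sh=\bQ^{-1/2}(z^*,\omega)$ and $\su=\hat q^{-1/2}u$. By \eqref{eq:SE} and Gaussian integration by parts, $\E\,\sw\sw^\top=I$, $\alpha\E\,\su\su^\top=I$, and
\[
\Gamma:=\E\,\sg\sw^\top=\hat q^{1/2}(0,V)\bQ^{-1/2},\qquad
\hat\Gamma:=\alpha\E\,\su\sh^\top=\hat q^{-1/2}(\hat m,-\hat V)\bQ^{1/2}.
\]
Let $s=(\sg\sg^\top,\sw\sw^\top,\sg\sw^\top,A)$ and $\hat s=(\sh\sh^\top,\su\su^\top,\su\sh^\top,B)$. The empirical moments that matter are
\[
S=(S_0,S_1,S_2,S_3,\hat S_0,\hat S_1,\hat S_2,\hat S_3)=(\mathbb G(s),\hat{\mathbb G}(\hat s)).
\]
The components with index $0$, $1$ or $3$ range over symmetric matrices. Under $\PP_0$, $S$ converges in law to $\cN(0,\Sigma)$, where $\Sigma=\diag(\Cov s,\alpha\Cov\hat s)$.

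\paragraph{The constraint ---}
Put $N_1=\hat\Gamma S_1+S_2$ and $N_2=\hat S_1\Gamma+\hat S_2$. Since
\begin{equation}\label{eq:rz}
\sg+\hat\Gamma\sw=\hat q^{-1/2}\rho,\qquad \sh+\Gamma^\top\su=\bQ^{-1/2}\tilde z,
\end{equation}
we have $\E\,\rho\tilde w^\top=\alpha\E\,u\tilde z^\top$ and
\[
N:=N_1-N_2=d^{-1/2}\,\hat q^{-1/2}\Big(\sum_i\rho_i\tilde w_i^\top-\sum_\mu u_\mu\tilde z_\mu^\top\Big)\bQ^{-1/2}\in\R^{p\times K}.
\]
The optimality conditions of \eqref{eq:erm} are $\rho_i=(X^\top U)_i$ and $Z=XW$, and they force $N=0$. Lemma \ref{lem:local} shows that, once an event of probability $O(e^{-c\sqrt d})$ is discarded, $\PP_0$ has a weakly continuous disintegration along $N$. We write $\PP_0(\cdot\,|N=0)$ for the resulting conditional law.

\paragraph{The weight ---}
Let $\cA(M)=\E[AMA]$ and $\cB(M)=\alpha\E[BMB]$. On pairs of symmetric matrices, let $\mathcal K_t=\big[\begin{smallmatrix}\cA&I/t\\ I/t&\cB\end{smallmatrix}\big]$, which is invertible for $0<t\le1$ by Lemma \ref{lem:curv}. Define
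\begin{equation}\label{eq:F}
\begin{split}
\cF_t(S)={}&\tfrac t2\ip{S_0}{\hat S_1}+\tfrac t2\ip{S_1}{\hat S_0}+t\ip{S_2}{\hat S_2}
+\tfrac12\big\langle(S_3,\hat S_3),\mathcal K_t^{-1}(S_3,\hat S_3)\big\rangle\\
&-\tfrac{t^2}4\big(\alpha|S_1|^2+|\hat S_1|^2\big)+\tfrac{t^2}2\big(|\hat\Gamma S_1|^2+|\hat S_1\Gamma|^2\big)-\tfrac{t^2}{2(1+t)}\big(|N_1|^2+|N_2|^2\big).
\end{split}
\end{equation}
The theorem uses only $\cF=\cF_1$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $\PP_R$ be the probability law on configurations given by
\[
{\rm d}\PP_R\ \propto\ \one\{|S|\le R\}\,e^{\cF(S)}\,{\rm d}\PP_0(\,\cdot\,|N=0).
\]
Then $\hat W$ exists with probability tending to one, and
\[
\lim_{R\to\infty}\ \limsup_{d\to\infty}\ \sup_{\psi}\ \big|\E\,\psi(\hat\sO)-\E_{\PP_R}\psi(\sO)\big|=0,
\]
where the supremum runs over all Borel functions $\psi$ of the whole array with values in $[0,1]$.
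\end{theorem}

\paragraph{Proof outline.}
We join $\PP_0$, at $t=0$, to the optimality conditions, at $t=1$, by a family of strongly monotone systems. For $t<1$ the solution has a density with respect to $\PP_0$, equal to a Gaussian factor times an expected determinant. We write the latter exactly as an integral of fixed dimension, and evaluate both factors uniformly in $t$ when the empirical moments are bounded. The limiting density has a total mass that is analytic in $t$. This mass equals one for small $t$, hence for all $t$. The bounded region therefore carries almost all the probability, and a local limit theorem lets us pass to $t=1$. Appendix \ref{app:main} gives the proof.

\subsection{Independence of the rows}
For $\pi=(\pi_0,\dots,\hat\pi_3)$ in the same space as $S$, define the symmetric operator $\cM_t$ by
\begin{equation}\label{eq:M}
\begin{split}
\tfrac12\ip\pi{\cM_t\pi}={}&|\pi_0|^2+2\ip{\pi_2}{\pi_0\Gamma}+\tfrac12|\pi_2|^2+\tfrac12\ip{\pi_3}{\cA\pi_3}\\
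&+\alpha|\hat\pi_0|^2+2\ip{\hat\pi_2}{\hat\Gamma\hat\pi_0}+\tfrac12|\hat\pi_2|^2+\tfrac12\ip{\hat\pi_3}{\cB\hat\pi_3}\\
&+t^{-1}\big(2\ip{\pi_0}{\hat\pi_1}+2\ip{\pi_1}{\hat\pi_0}+\ip{\pi_2}{\hat\pi_2}+\ip{\pi_3}{\hat\pi_3}\big).
\end{split}
\end{equation}
Lemma \ref{lem:mass} shows that $\cM_1-\Sigma$ is invertible. Put $\Delta=\Sigma(\cM_1-\Sigma)^{-1}\Sigma$.

\begin{corollary}\label{cor:chaos}
Assume (A1)--(A4). Choose deterministically $(\theta+o(1))d$ weight rows and $(\theta+o(1))n$ sample rows of $\hat\sO$, where $0\le\theta<1$. Let $\delta_d$ be the total variation distance between their joint law and the product of their replica laws.
\begin{itemize}
\item[(i)] The two laws are mutually contiguous. If $\theta=0$, then $\delta_d\to0$.
\item[(ii)] If $r$ and $\ell$ are differentiable, then $\delta_d\to\|\cN(0,\Sigma+\theta\Delta)-\cN(0,\Sigma)\|_{\rm TV}$. For $\theta>0$ this limit lies strictly between $0$ and $1$.
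\item[(iii)] If Borel sets $E_d$ satisfy $d\,\PP(\tilde w\in E_d)\to\tau<\infty$, then $\#\{i\le d:(w_i^*,\hat w_i)\in E_d\}$ converges in law to ${\rm Poisson}(\tau)$.
\end{itemize}
\end{corollary}
By (iii), the largest learnt weight obeys the same extreme value limit as the largest of $d$ independent replica weights, whenever that limit exists.

\subsection{Fluctuations and generalisation error}
\begin{corollary}\label{cor:clt}
Assume (A1)--(A4). Let $\psi_1(\tilde w)$ and $\psi_2(y,\tilde z)$ be Borel and square-integrable under the replica laws, and let $c=(\Cov(s,\psi_1),\alpha\Cov(\hat s,\psi_2))$. Evaluated on $\hat\sO$, the statistic $\mathbb G(\psi_1)+\hat{\mathbb G}(\psi_2)$ converges in law to $\cN(0,\sigma^2)$, where
\begin{equation}\label{eq:var}
\sigma^2=\Var\psi_1+\alpha\Var\psi_2+\ip c{(\cM_1-\Sigma)^{-1}c}.
\end{equation}
The variance vanishes if and only if $\psi_1-\rho^\top\Theta\tilde w$ and $\psi_2+u^\top\Theta\tilde z$ are almost surely constant for some matrix $\Theta$. Moreover, $\sqrt d\,(\varepsilon_{\rm gen}-\mathcal E(\bQ))$ converges in law to $\cN(0,\sigma^2)$ with $\psi_1=\tilde w^\top\nabla\mathcal E(\bQ)\tilde w$ and $\psi_2=0$.
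\end{corollary}
Dividing by $\sqrt d$ recovers the convergence of row averages in \cite[Theorem 2.1]{source}. It also shows that all solutions satisfying (A4) have the same $m$ and $q$. Discontinuous observables, such as the training error or the number of zero weights, are allowed.

\section{Results for the cross-entropy and square losses}
In general, the existence of a solution is a hypothesis here, as it is in \cite{source}. We remove it for the problems studied in that paper. Let $W^*\in\R^{d\times k}$ have i.i.d.\ standard Gaussian or Rademacher entries, let $y=\argmax_lz_l^*$, and let $r(w)=\lambda|w|^2/2$. The loss is either $\log\sum_le^{z_l}-z_y$ or $|z-e_y|^2/2$.

\paragraph{Prior reduction ---}
Split each row into a multiple of $(1,\dots,1)$ and a part with zero sum. Both risks are a function of the first parts plus a function of the second parts. The labels and the predictions depend only on the second parts. We therefore work on the zero-sum hyperplane, where $p=p^*=k-1$ and $Q^*=I$.

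\begin{theorem}\label{thm:losses}
Let $k\ge2$ and $\alpha,\lambda>0$, and assume (A2). For both teachers and both losses, the reduced problem satisfies (A1), (A3) and (A4), so Theorem \ref{thm:main} and its corollaries apply. The limiting variance of $\sqrt d\,(\varepsilon_{\rm gen}-\mathcal E(\bQ))$ is strictly positive.
\end{theorem}

\appendix
\section{Proof of the main theorem}\label{app:main}
A \emph{moment vector} is $T=(\mathbb G(f),\hat{\mathbb G}(\hat f))$, for fixed vector-valued Borel functions $f,\hat f$ that are square-integrable. We always include $s$, $A\otimes A$ and $A\otimes(\sw,\sg)(\sw,\sg)^\top$ in $f$. Likewise we include $\hat s$, $B\otimes B$ and $B\otimes(\sh,\su)(\sh,\su)^\top$ in $\hat f$. We write $T_\infty,S_\infty,N_\infty$ for the joint Gaussian limits under $\PP_0$. We use the area and coarea formulas for Lipschitz maps \cite{EG}. In particular, a locally Lipschitz map sends an absolutely continuous measure, restricted to the set where the derivative is onto, to an absolutely continuous measure.

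\subsection{Consequences of curvature}
\begin{lemma}\label{lem:curv}
(a) If the curvature event of a weight row has positive probability, then no non-zero linear form in $\tilde w$, or in $\rho$, vanishes almost surely on it. The same holds for a sample row, with $\tilde z$ and $u$.

(b) There is an invertible matrix $G$ with the following property. After $V,A$ are replaced by $GVG^\top,GAG^\top$ and $\hat V,B$ by $G^{-\top}\hat VG^{-1},G^{-\top}BG^{-1}$, the operators $\cA,\cB$ on $(\R^{p\times p},|\cdot|)$ have norm at most $1$, and $\|\cA\|+\|\cB\|<2$.
\end{lemma}
\begin{proof}
(a) The first event says that $\xi+\hat mw^*$ lies in a fixed set of positive Lebesgue measure. So it has positive probability given any value of $w^*$. On it, $\partial_\xi w=A$ and $\partial_\xi\rho=I-\hat VA$ are invertible, so $w$ and $\rho$ have conditional densities given $w^*$. A vanishing form can thus involve only $w^*$, and it is zero because $Q^*\succ0$. On the second event, $\partial_\omega z=I-VB$ and $\partial_\omega u=-B$ are invertible, so $\tilde z$ and $u$ have densities.

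(b) Take $G^\top G$ to be the positive definite solution $H$ of $HVH=\hat V$. After the substitution, $V=\hat V$. Since $A\hat VA\preceq A$ and $BVB\preceq B$, equations \eqref{eq:SE} give $\cA(V)\preceq V$ and $\cB(V)\preceq V$. By (A4), one of these inequalities is strict. Suppose $\cA(V)\preceq aV$. A completely positive map attains its norm at the identity, and $\|\cA^j(I)\|\le Ca^j$. Hence $\cA$ has spectral radius at most $a$. As $\cA$ is self-adjoint, $\|\cA\|\le a$. The same argument applies to $\cB$.
\end{proof}
The substitution conjugates $\cA\cB$. So $I-t^2\cA\cB$ and $\mathcal K_t$ are invertible for $0<t\le1$.

A \emph{block} consists of $pK$ weight rows and $pK$ sample rows.

\begin{lemma}\label{lem:ac}
There is an event $E$ for one block, of positive $\PP_0$-probability, on which the block sum $\sum\rho_i\tilde w_i^\top-\sum u_\mu\tilde z_\mu^\top$ has a bounded density. In particular, $\Cov(\rho\tilde w^\top)+\Cov(u\tilde z^\top)\succ0$, and $N_\infty$ has a density $p_N$.
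\end{lemma}
\begin{proof}
Consider the random subspace of $\R^{p\times K}$ spanned by the ranges of $\partial_\xi(\rho\tilde w^\top)$ and $\partial_\omega(u\tilde z^\top)$. Suppose that a fixed $\Theta$ is almost surely orthogonal to it, and let $\Theta_2$ be the last $p$ columns of $\Theta$. Then
\[
(I-A\hat V)\Theta\tilde w+A\Theta_2^\top\rho=0,\qquad -B\Theta\tilde z+(I-BV)\Theta_2^\top u=0 .
\]
With $a=\hat V\Theta\tilde w-\Theta_2^\top\rho$ and $b=\Theta\tilde z+V\Theta_2^\top u$, these equations read $\Theta\tilde w=Aa$ and $\Theta_2^\top u=Bb$. Consequently
\[
\E\,a^\top(A-A\hat VA)a+\alpha\E\,b^\top(B-BVB)b=-\E\,\rho^\top\Theta_2\Theta\tilde w+\alpha\E\,u^\top\Theta_2\Theta\tilde z=0,
\]
because $\E\,\rho\tilde w^\top=\alpha\E\,u\tilde z^\top$. Both integrands on the left are non-negative. On the first curvature event we get $a=0$, hence $\Theta\tilde w=0$. On the second we get $b=0$, hence $\Theta\tilde z=0$. Lemma \ref{lem:curv}(a) gives $\Theta=0$.

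The random subspace therefore leaves any fixed proper subspace with positive probability. So $pK$ independent copies span $\R^{p\times K}$ with positive probability. On that event, the derivative of the block sum in the variables $\xi_i,\omega_\mu$ is onto. These variables have a density given the others, so the sum has a density on that event. Restrict further to where this density is below a large constant.
\end{proof}

\subsection{Conditioning on the constraint}
Form $\lfloor\sqrt d\rfloor$ disjoint blocks from the first rows. Let $\mathcal X$ be the event that $E$ occurs in at least two of them. Then $\PP_0(\mathcal X^c)=O(e^{-c\sqrt d})$.

\begin{lemma}\label{lem:local}
There are finite measures $\nu_x$, carried by $\{N=x\}$, such that $\one_{\mathcal X}\PP_0=\int\nu_x\,{\rm d}x$ and the following hold for every moment vector.
\begin{itemize}
\item[(a)] For fixed $d$, the map $x\mapsto\nu_x[\psi]$ is continuous if $\psi$ is a bounded continuous function of the configuration and of $T$.
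\item[(b)] The masses of the $\nu_x$ are bounded uniformly in $x$ and in large $d$. If $x_d\to x$ and $\psi$ is bounded and continuous, then $\nu_{x_d}[\psi(T)]\to p_N(x)\,\E[\psi(T_\infty)|N_\infty=x]$.
\end{itemize}
The same holds, with the corresponding Gaussian limits, after deleting a fraction $\theta+o(1)$ of the rows of each type outside the blocks, where $\theta<1$.
\end{lemma}
We define $\PP_0(\cdot\,|N=0)$ to be $\nu_0$ divided by its mass.
\begin{proof}
Write the law of a block, restricted to $E$, as $\int f(a)\,\mathsf K(a,\cdot)\,{\rm d}a$. Here $a$ is the contribution of the block to $N$, the density $f$ is bounded, and $\mathsf K$ is a probability kernel. Partition $\mathcal X$ according to the first two blocks in which $E$ occurs. On each part, define $\nu_x$ by integrating the other rows against $\PP_0$ and giving these two blocks the measure
\begin{equation}\label{eq:dis}
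\int f(a)f(a')\,\mathsf K(a,\cdot)\otimes\mathsf K(a',\cdot)\,{\rm d}a,\qquad a'=x-a-N_{\rm rest},
\end{equation}
where $N_{\rm rest}$ is the remaining part of $N$. This is a disintegration. If $\psi$ is a product of bounded Borel functions of single rows, then $\nu_x[\psi]$ is a bounded mixture of convolutions of two $L^2$ functions, so it is continuous in $x$. Joint characteristic functions of the configuration and $T$ are of this form. L\'evy's continuity theorem gives (a).

For (b), fix $b$. The Fourier transform of $x\mapsto\nu_x[e^{i\ip bT}]$ is $\Phi_d(v)=\E_0[\one_{\mathcal X}e^{i\ip bT+i\ip vN}]$. We show that it converges in $L^1({\rm d}v)$ to its Gaussian counterpart.

On $|v|\le\delta\sqrt d$, removing $\one_{\mathcal X}$ costs $O(d^{pK/2}e^{-c\sqrt d})$ in $L^1$. The remaining function converges pointwise by the central limit theorem. For small $\delta$ it is bounded by $C_be^{-c|v|^2}$, by a second-order expansion of each factor and the non-degeneracy of $N_\infty$.

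On $|v|>\delta\sqrt d$, let $\phi(v)$ be the factor of one block restricted to $E$. The Fourier transform of a density is bounded away from its mass outside any neighbourhood of zero, and $b/\sqrt d\to0$. So $|\phi(v)|\le\PP_0(E)-\eta$ for some $\eta>0$ and all large $d$. Summing over the sets of at least two blocks in which $E$ occurs gives $|\Phi_d(v)|\le d\,|\phi(v)|^2(1-\eta)^{\sqrt d-3}$. Plancherel's identity gives $\int|\phi|^2\le Cd^{pK/2}$, so this region is negligible.

By Fourier inversion, $\nu_x[e^{i\ip bT}]$ converges uniformly in $x$, and (b) follows. After deleting rows, $N_\infty$ remains non-degenerate and the proof is unchanged.
\end{proof}

\subsection{Reduction to an interpolating system}
Capital letters denote the matrices whose rows are the corresponding vectors. Let $H'$ and $G'$ be independent standard Gaussian matrices. For $0<t<1$ consider
\begin{equation}\label{eq:sys}
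\sH+t\,\sU\Gamma=\sqrt t\,X\sW+\sqrt{1-t}\,H',\qquad
\sG+t\,\sW\hat\Gamma^\top=\sqrt t\,X^\top\sU+\sqrt{1-t}\,G'.
\end{equation}
In the original variables this reads
\begin{equation}\label{eq:sys2}
\begin{split}
(Z^*,\ \Omega+tUV)&=\sqrt t\,X(W^*,W)+\sqrt{1-t}\,H'\bQ^{1/2},\\
\Xi+t(W^*\hat m^\top-W\hat V)&=\sqrt t\,X^\top U+\sqrt{1-t}\,G'\hat q^{1/2}.
\end{split}
\end{equation}
The first $p^*$ columns of the first equation determine $Z^*$. We draw the labels from $P_{\rm out}(\cdot|z_\mu^*)$, and then solve for $(\Xi,\Omega)$. At $t=1$ the system says that $Z=XW$ and $(X^\top U)_i=\rho_i$. Any solution at $t=1$ thus gives a minimiser of \eqref{eq:erm}.

For a fixed configuration, put $\mathcal LX=(X\sW,X^\top\sU)$, so that $\mathcal L^*(\Lambda,\Lambda')=\Lambda\sW^\top+\sU\Lambda'^\top$. The pair $Y$ of right-hand sides in \eqref{eq:sys} is Gaussian with covariance $\cC=(1-t)I+(t/d)\mathcal L\mathcal L^*$. Let $Y_0$ be the pair of left-hand sides, and let $\Lambda_0=(\sH,\sG)$. Finally, let $\mathcal D=\diag(A_1,\dots,A_d,B_1,\dots,B_n)$ and
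\[
J=I+\mathcal D^{1/2}\begin{bmatrix}-t\,I_d\otimes\hat V&\sqrt t\,X^\top\otimes I_p\\ -\sqrt t\,X\otimes I_p&-t\,I_n\otimes V\end{bmatrix}\mathcal D^{1/2}.
\]

\begin{lemma}\label{lem:dens}
For $0<t<1$ the system has a unique solution. Its density with respect to $\PP_0$ is
\begin{equation}\label{eq:L}
L_t=(\det\cC)^{-1/2}\exp\big(\tfrac12|\Lambda_0|^2-\tfrac12\ip{Y_0}{\cC^{-1}Y_0}\big)\ \E[\det J\,|\,Y=Y_0].
\end{equation}
\end{lemma}
\begin{proof}
Fix $X$, $W^*$ and the labels. As $\xi$ varies, $(w,\rho)$ runs through the graph of $\partial r$. As $\omega$ varies, $(u,-z)$ runs through the graph of the subdifferential of $u\mapsto\ell^*(y,-u)$, where $\ell^*$ is the convex conjugate. So \eqref{eq:sys2} prescribes an element of
\[
\partial\Big(\sum_ir(w_i)+\sum_\mu\ell^*(y_\mu,-u_\mu)\Big)+(1-t)(W\hat V,UV)+\sqrt t\,(-X^\top U,XW).
\]
This operator in $(W,U)$ is maximal monotone and strongly monotone. Its inverse is therefore defined everywhere and Lipschitz \cite{BC}. Hence $(\sH,\sG)\mapsto Y_0-\sqrt t\,\mathcal LX$ is a bi-Lipschitz bijection. By \eqref{eq:sys2} and the identity $\det(I+MM')=\det(I+M'M)$, its Jacobian determinant is $\det J$ almost everywhere. This is positive, since the symmetric part of $J$ is at least $(1-t)I$. Change variables, average over $X$, and divide by the density of $\PP_0$. The law of $W^*$ and the factor $\prod_\mu P_{\rm out}(y_\mu|z_\mu^*)$ cancel.
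\end{proof}

\subsection{Asymptotics of the density}
Put $\sigma_t^2=(1-t^2)/t^3$.

\begin{lemma}\label{lem:ratio}
There is a positive real-analytic function $\kappa$ on $[0,1]$ such that the following hold.
\begin{itemize}
\item[(a)] Fix $R,t_0>0$. Uniformly over $t\in[t_0,1)$ and over configurations with $|T|\le R$ and $|N|\le R\sigma_t$,
\[
L_t=(1+o(1))\,\kappa(t)\,(1-t^2)^{-pK/2}\exp\big(\cF_t(S)-|N|^2/(2\sigma_t^2)\big).
\]
\item[(b)] For every $R$ there are $C,t_1>0$ such that $L_t\le Ce^{Ct|S|^2}$ whenever $t\le t_1$, $|S|\le R\sqrt d$ and $d$ is large.
\end{itemize}
\end{lemma}
\begin{proof}
Terms $o(1)$ refer to the setting of (a).

\emph{Step 1: the Gaussian factor.} The definition of $S$ gives
\[
\se:=Y_0-\cC\Lambda_0=-t\,d^{-1/2}\big(\sH S_1+\sU S_2,\ \sG\hat S_1+\sW\hat S_2^\top\big).
\]
We have $\ip{Y_0}{\cC^{-1}Y_0}=\ip\se{\cC^{-1}\se}+\ip{\Lambda_0}{\se+Y_0}$ and $\ip\Gamma{\hat\Gamma}=-\Tr V\hat V$. Expanding gives the exact identity
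\begin{equation}\label{eq:quad}
\begin{split}
|\Lambda_0|^2-\ip{Y_0}{\cC^{-1}Y_0}={}&2td\Tr V\hat V+t\sqrt d\,(\alpha\Tr S_1+\Tr\hat S_1)\\
&+t\big(\ip{S_0}{\hat S_1}+\ip{S_1}{\hat S_0}+2\ip{S_2}{\hat S_2}\big)-\ip\se{\cC^{-1}\se}.
\end{split}
\end{equation}
On $\{(\Lambda,0):\sU^\top\Lambda=0\}$, the operator $\cC$ is right multiplication by $I+tS_1/\sqrt d$. On $\{(0,\Lambda'):\sW^\top\Lambda'=0\}$, it is right multiplication by $I+t\hat S_1/\sqrt d$. Let $\beta_j$ and $\beta'_l$ be the eigenvalues of $\sU^\top\sU/d$ and $\sW^\top\sW/d$. The orthogonal complement of these two subspaces splits into $pK$ planes, on which $\cC$ has the matrix
\[
\begin{bmatrix}1-t+t\beta_l'&t\sqrt{\beta_j\beta'_l}\\ t\sqrt{\beta_j\beta_l'}&1-t+t\beta_j\end{bmatrix}.
\]
Therefore
\begin{equation}\label{eq:detC}
\det\cC=\det\Big(I+\frac{tS_1}{\sqrt d}\Big)^{n-p}\det\Big(I+\frac{t\hat S_1}{\sqrt d}\Big)^{d-K}\prod_{j,l}(1-t)(1-t+t\beta_j+t\beta_l').
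\end{equation}
By continuity, this also holds if $\sU$ or $\sW$ is rank deficient. Write $a=\sU^\top\se_1/\sqrt d$ and $b=\se_2^\top\sW/\sqrt d$ in the two eigenbases. The planes contribute
\[
\sum_{j,l}\frac{a_{jl}^2/\beta_j+b_{jl}^2/\beta'_l+t(a_{jl}-b_{jl})^2/(1-t)}{1-t+t\beta_j+t\beta_l'}
\]
to $\ip\se{\cC^{-1}\se}$. Direct multiplication shows that
\[
a+tN_1=b+tN_2=-t\,d^{-1/2}(\hat S_2S_1+\hat S_1S_2).
\]
Thus $a-b=-tN$ \emph{exactly}, which is what makes the estimate uniform as $t\to1$. Adding the other two subspaces, we obtain
\begin{equation}\label{eq:res}
\ip\se{\cC^{-1}\se}=t^2\Big(\alpha|S_1|^2-|\hat\Gamma S_1|^2+|\hat S_1|^2-|\hat S_1\Gamma|^2+\frac{|N_1|^2+|N_2|^2}{1+t}\Big)+\frac{|N|^2}{\sigma_t^2}+o(1).
\end{equation}
Expand the logarithm of \eqref{eq:detC} to second order. By (A2), its linear terms cancel those of \eqref{eq:quad} up to $o(1)$. The factor in front of the expectation in \eqref{eq:L} is therefore
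\begin{equation}\label{eq:gauss}
(1+o(1))\,e^{td\Tr V\hat V}(1-t^2)^{-pK/2}\exp\big(\cF'_t(S)-|N|^2/(2\sigma_t^2)\big),
\end{equation}
where $\cF'_t$ is \eqref{eq:F} without the term containing $\mathcal K_t$. In the setting of (b), use $\ip\se{\cC^{-1}\se}\ge0$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The same factor is then at most $Ce^{td\Tr V\hat V+Ct|S|^2}$.

\emph{Step 2: the conditional law of $X$.} Let $\mathsf a$ be right multiplication by $\frac t{1-t}\sW\sW^\top/d$, and let $\mathsf b$ be left multiplication by $\frac t{1-t}\sU\sU^\top/d$. These operators commute. Given $Y=Y_0$, the matrix $X$ is Gaussian with covariance $d^{-1}(1+\mathsf a+\mathsf b)^{-1}$. The difference $(1+\mathsf a+\mathsf b)^{-1}-(1+\mathsf a)^{-1}(1+\mathsf b)^{-1}$ lies between $0$ and $I$, and is supported on matrices of the form $\sU M\sW^\top$. Conditionally, we may thus write
\[
X=\bar X+X_1+(I-\Pi_u)^{1/2}X'(I-\Pi_w)^{1/2},
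\]
where
\[
\Pi_w=\tfrac td\,\sW\big(I+tS_1/\sqrt d\big)^{-1}\sW^\top,\qquad \Pi_u=\tfrac td\,\sU\big(I+t\hat S_1/\sqrt d\big)^{-1}\sU^\top .
\]
Here $X'$ has i.i.d.\ $\cN(0,1/d)$ entries. The independent matrix $X_1$ has rank at most $p$, and $\sqrt d\,|X_1|$ is dominated by the norm of a standard Gaussian vector in $\R^{pK}$. The mean $\bar X=(\sqrt t/d)\mathcal L^*\cC^{-1}Y_0$ has rank at most $p+K$. Since $(t/d)\mathcal L\mathcal L^*\preceq\cC$,
\begin{equation}\label{eq:mean}
\Big|\bar X-\frac{\sqrt t}d\big(\sH\sW^\top+\sU\sG^\top\big)\Big|^2\le\frac1d\ip\se{\cC^{-1}\se}.
\end{equation}
The right side is $O(1/d)$ in (a) and $O(1)$ in (b). In both cases $|\bar X|\le C$.

\emph{Step 3: an exact formula for the determinant.} The substitution of Lemma \ref{lem:curv}(b) leaves $\det J$, $\Tr V\hat V$ and the $\mathcal K_t$ term of \eqref{eq:F} unchanged. We make it in Steps 3, 4 and 6, keeping the conditional law of $X$ fixed.

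Attach anticommuting generators $\bar\eta_i,\eta_i$ to each weight row and $\bar\chi_\mu,\chi_\mu$ to each sample row, each with $p$ components. List them in a vector $\vartheta$, and write $\bar\eta\cdot\eta+\bar\chi\cdot\chi=\frac12\vartheta^\top\epsilon\vartheta$. The matrix $\epsilon$ is antisymmetric and orthogonal. For antisymmetric $M$, let $\Pf_0(M)=\Pf(\epsilon+M)/\Pf(\epsilon)$. This is the normalised top coefficient of $\exp(\frac12\vartheta^\top(\epsilon+M)\vartheta)$. We have $\Pf_0(M)^2=\det(I+\epsilon^{-1}M)$. If $\frac12\vartheta^\top M\vartheta=(\bar\eta,\bar\chi)^\top M'(\eta,\chi)$, then $\Pf_0(M)=\det(I+M')$.

Let $\Phi$ have rows $(A_i^{1/2}\bar\eta_i,A_i^{1/2}\eta_i)$, and let $\Psi$ have rows $(B_\mu^{1/2}\chi_\mu,B_\mu^{1/2}\bar\chi_\mu)$. For symmetric $M$ put $M^\sharp=\big[\begin{smallmatrix}0&M\\-M&0\end{smallmatrix}\big]$. For antisymmetric $2p\times2p$ matrices put $[M,M']=\sum_{a<b}M_{ab}M'_{ab}$. The quadratic form associated with $J-I$ is
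\[
-t[\hat V^\sharp,\Phi^\top\Phi]+t[V^\sharp,\Psi^\top\Psi]+\sqrt t\sum_{\mu,i}X_{\mu i}\,\Phi_i\cdot\Psi_\mu .
\]
Even elements commute, so the usual Gaussian identities apply to its exponential. Set $\mathfrak a=\Phi^\top(I-\Pi_w)\Phi$ and $\mathfrak b=-\Psi^\top(I-\Pi_u)\Psi$. Averaging over $X'$ produces $\exp(\frac td[\mathfrak a,\mathfrak b])$. Completing the square,
\[
\tfrac td[\mathfrak a,\mathfrak b]-t[\hat V^\sharp,\mathfrak a]-t[V^\sharp,\mathfrak b]=\tfrac td[\mathfrak a-dV^\sharp,\mathfrak b-d\hat V^\sharp]-td\Tr V\hat V .
\]
Let $\zeta$ be an antisymmetric $2p\times2p$ matrix with independent standard complex Gaussian entries above the diagonal. Its density is proportional to $e^{-|\zeta|^2/2}$. With $h=\sqrt{t/d}$, we have $e^{h^2[M,M']}=\E_\zeta e^{h[\zeta,M]+h[\bar\zeta,M']}$. Taking top coefficients gives
\begin{equation}\label{eq:dual}
e^{td\Tr V\hat V}\,\E[\det J|Y=Y_0]=\E_{\zeta,X_1}\Big[e^{-hd[\zeta,V^\sharp]-hd[\bar\zeta,\hat V^\sharp]}\,\Pf_0(M_0+M_1)\Big].
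\end{equation}
Here $M_0$ is the matrix of the form $h[\zeta,\Phi^\top\Phi]-h[\bar\zeta,\Psi^\top\Psi]$, and $M_1$ is the matrix of
\[
-[t\hat V^\sharp+h\zeta,\Phi^\top\Pi_w\Phi]+[tV^\sharp+h\bar\zeta,\Psi^\top\Pi_u\Psi]+\sqrt t\sum_{\mu,i}(\bar X+X_1)_{\mu i}\,\Phi_i\cdot\Psi_\mu .
\]
The rank of $M_1$ is bounded, and $\|M_1\|\le C(1+h|\zeta|+|X_1|)$. The matrix $F=\epsilon^{-1}M_0$ is block diagonal. With $\mathbb A=\diag(A,A)$ and $\mathbb B=\diag(B,B)$, its blocks are $h(I^\sharp)^{-1}\mathbb A_i^{1/2}\zeta\mathbb A_i^{1/2}$ and $h(I^\sharp)^{-1}\mathbb B_\mu^{1/2}\bar\zeta\mathbb B_\mu^{1/2}$. Let $\zeta_s$ be the symmetric part of the upper right block of $\zeta$. Then
\begin{equation}\label{eq:lin}
\tfrac12\Tr F-hd[\zeta,V^\sharp]-hd[\bar\zeta,\hat V^\sharp]=\sqrt t\,\big(\ip{\zeta_s}{S_3}+\ip{\bar\zeta_s}{\hat S_3}\big).
\end{equation}

\emph{Step 4: domination.} Every complex matrix satisfies $|\det(I+M)|\le\exp({\rm Re}\Tr M+\frac12|M|^2)$. To see this, apply $x\le e^{x-1}$ to the eigenvalues of $(I+M)^*(I+M)$. Let $\cA_d(M)=d^{-1}\sum_iA_iMA_i$ and $\cB_d(M)=d^{-1}\sum_\mu B_\mu MB_\mu$. Then $|F|^2\le t(\|\cA_d\|+\|\cB_d\|)|\zeta|^2$ and $\|F\|\le Ch|\zeta|$. Since $M_1$ has bounded rank, the modulus of the integrand in \eqref{eq:dual} is at most
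\begin{equation}\label{eq:dom}
C\exp\Big(C|X_1|^2+C\sqrt t\,|S||\zeta|+t\Big(\frac{\|\cA_d\|+\|\cB_d\|}4+\frac Cd\Big)|\zeta|^2\Big).
\end{equation}
The matrices $A_i$ and $B_\mu$ are bounded. For small $t$, the expectation of \eqref{eq:dom} is therefore at most $Ce^{Ct|S|^2}$. Together with Step 1, this proves (b). In (a), $\cA_d\to\cA$ and $\cB_d\to\cB$, so the coefficient of $|\zeta|^2$ stays below $\frac12-c$ by Lemma \ref{lem:curv}(b). It is then enough to find the limit of the integrand uniformly for bounded $\zeta$ and $\sqrt d\,X_1$.

\emph{Step 5: the finite-rank factor.} At $\zeta=0$,
\[
\Pf_0(M_1)=\det\Big(I+\mathcal D^{1/2}\begin{bmatrix}-t\,\Pi_w\otimes\hat V&\sqrt t\,(\bar X+X_1)^\top\otimes I\\-\sqrt t\,(\bar X+X_1)\otimes I&-t\,\Pi_u\otimes V\end{bmatrix}\mathcal D^{1/2}\Big).
\]
This determinant is also unchanged by the substitution, so we compute it in the original variables. Use \eqref{eq:mean} and $\det(I+MM')=\det(I+M'M)$. Up to $o(1)$, it becomes a determinant of fixed size in the empirical moments listed in $T$. It thus equals $\kappa_1(t)+o(1)$ for a polynomial $\kappa_1$, which is the determinant of the following finite-rank perturbation of the identity. The operator acts on pairs $(f,\hat f)$ of $\R^p$-valued functions of a weight row and a sample row, with squared norm $\E|f|^2+\alpha\E|\hat f|^2$. Put $a=A^{1/2}f$, $b=B^{1/2}\hat f$, $M=\E\,a\sw^\top$ and $\hat M=\alpha\E\,b\su^\top$. The image of $(f,\hat f)$ is
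\[
\Big(f+A^{1/2}\big(t\alpha\E[b\sh^\top]\sw+t\hat M\sg-t^2\hat VM\sw\big),\ \ \hat f-B^{1/2}\big(tM\sh+t\E[a\sg^\top]\su+t^2V\hat M\su\big)\Big).
\]
We claim that this operator is injective for $0\le t\le1$. Suppose the image vanishes, and take its scalar product with $(f,\hat f)$. The cross terms cancel, leaving
\[
\E|f|^2+\alpha\E|\hat f|^2=t^2\E|\hat V^{1/2}M\sw|^2+t^2\alpha\E|V^{1/2}\hat M\su|^2 .
\]
Now $\hat V^{1/2}M\sw$ is an orthogonal projection of $\hat V^{1/2}a$, and $|\hat V^{1/2}a|\le|f|$. The analogous statements hold for sample rows. This settles $t<1$. For $t=1$, equality forces
\[
a=M\sw,\qquad b=\hat M\su,\qquad f=A^{1/2}\hat VA^{1/2}f,\qquad\hat f=B^{1/2}VB^{1/2}\hat f .
\]
By \eqref{eq:rz}, the two equations then reduce to $A^{1/2}\hat M\hat q^{-1/2}\rho=0$ and $B^{1/2}M\bQ^{-1/2}\tilde z=0$. On the first curvature event we get $f=0$, hence $M\sw=0$, and also $\hat M\hat q^{-1/2}\rho=0$. On the second we get $\hat M\su=0$ and $M\bQ^{-1/2}\tilde z=0$. In either case Lemma \ref{lem:curv}(a) gives $M=0$ and $\hat M=0$, so $f=\hat f=0$. Since $\kappa_1(0)=1$, it follows that $\kappa_1>0$ on $[0,1]$.

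For bounded $\zeta$, the ratio $\Pf_0(M_0+M_1)/\Pf_0(M_0)$ has square $\det(I+(I+F)^{-1}\epsilon^{-1}M_1)=\kappa_1(t)^2+o(1)$. The ratio is continuous in $\zeta$ and equals $\kappa_1(t)+o(1)$ at $\zeta=0$. So it equals $\kappa_1(t)+o(1)$ on every ball.

\emph{Step 6: the Gaussian integral.} Expanding block by block, $\Pf_0(M_0)=\exp(\frac12\Tr F-\frac14\Tr F^2+o(1))$. Write $\zeta=\big[\begin{smallmatrix}\zeta_1&\zeta_s+\zeta_a\\-\zeta_s+\zeta_a&\zeta_2\end{smallmatrix}\big]$, where $\zeta_s,\zeta_a,\zeta_1,\zeta_2$ are independent. Then
\[
\Tr\big((I^\sharp)^{-1}\zeta\mathbb A\big)^2=2\Tr(\zeta_sA)^2+2\Tr(\zeta_aA)^2-2\Tr\zeta_1A\zeta_2A ,
\]
and likewise for $\bar\zeta$ and $B$. So $\zeta_s$ decouples from the other variables. Put $v=\sqrt t\,(\zeta_s,\bar\zeta_s)$. By \eqref{eq:lin}, the part of the limiting exponent that involves $\zeta_s$, including its Gaussian density, is $\ip v{(S_3,\hat S_3)}-\frac12\ip v{\mathcal K_tv}$. Hence \eqref{eq:dual} equals
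\[
\kappa_1(t)\kappa_2(t)\exp\Big(\tfrac12\big\langle(S_3,\hat S_3),\mathcal K_t^{-1}(S_3,\hat S_3)\big\rangle\Big)+o(1),
\]
where
\[
\kappa_2(t)=\E_\zeta\exp\Big(-\tfrac t4\E_A\Tr\big((I^\sharp)^{-1}\zeta\mathbb A\big)^2-\tfrac{\alpha t}4\E_B\Tr\big((I^\sharp)^{-1}\bar\zeta\mathbb B\big)^2\Big).
\]
For $t$ near $[0,1]$, this is a Gaussian integral whose quadratic form has positive definite real part, as in Step 4. It is therefore analytic and non-zero. It is real by the symmetry $\zeta\mapsto\bar\zeta$, and $\kappa_2(0)=1$. Multiplying by \eqref{eq:gauss} proves (a) with $\kappa=\kappa_1\kappa_2$.
\end{proof}

\subsection{The total mass}
\begin{lemma}\label{lem:mass}
The operator $\cM_1-\Sigma$ is invertible. Let $T_\infty$ be any centred Gaussian vector containing $S_\infty$, let $c=\Cov(S_\infty,T_\infty)$, and let $\kappa_*=(2\pi)^{pK/2}\kappa(1)$. Then
\begin{equation}\label{eq:star}
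\PP_*:=\kappa_*\,p_N(0)\,e^{\cF(S_\infty)}\,{\rm Law}(T_\infty|N_\infty=0)=\cN\big(0,\ \Cov T_\infty+c^\top(\cM_1-\Sigma)^{-1}c\big).
\end{equation}
In particular, $\PP_*$ has mass one.
\end{lemma}
\begin{proof}
We first check that, for $0<t<1$,
\begin{equation}\label{eq:leg}
\cF_t(S)-|N|^2/(2\sigma_t^2)=\tfrac12\ip S{\cM_t^{-1}S}.
\end{equation}
It suffices to compute the stationary value of $\ip\pi S$ minus the left side. The variables $S_3,\hat S_3$ give the terms of \eqref{eq:M} with index $3$. Stationarity in $\hat S_0$ and $S_0$ gives $S_1=2\hat\pi_0/t$ and $\hat S_1=2\pi_0/t$. Put $e=\hat\Gamma S_1$ and $\hat e=\hat S_1\Gamma$, and substitute $S_2=N_1-e$ and $\hat S_2=N_2-\hat e$. In the variables $(N_1,N_2)$, the left side of \eqref{eq:leg} has Hessian $\frac t{1-t^2}\big[\begin{smallmatrix}-t&1\\1&-t\end{smallmatrix}\big]$, whose inverse is $\big[\begin{smallmatrix}1&1/t\\1/t&1\end{smallmatrix}\big]$. These variables therefore contribute
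\[
\tfrac12|\pi_2+t\hat e|^2+\tfrac12|\hat\pi_2+te|^2+t^{-1}\ip{\pi_2+t\hat e}{\hat\pi_2+te}.
\]
The remaining terms are
\[
\ip{\pi_1}{S_1}+\ip{\hat\pi_1}{\hat S_1}-\ip{\pi_2}e-\ip{\hat\pi_2}{\hat e}-t\ip e{\hat e}-\tfrac{t^2}2(|e|^2+|\hat e|^2)+\tfrac{t^2}4(\alpha|S_1|^2+|\hat S_1|^2).
\]
The total is \eqref{eq:M}, which proves \eqref{eq:leg}. In \eqref{eq:M}, the variables $\pi_1,\hat\pi_1$ are coupled only to $\hat\pi_0,\pi_0$. Consequently, for a constant $c_0\ne0$ and an integer $j$,
\begin{equation}\label{eq:detM}
\det\cM_t=c_0\,t^{-j}(1-t^2)^{pK}\det\mathcal K_t .
\end{equation}

Fix $0<t<1$. By Lemma \ref{lem:ratio}(a), $L_t$ converges in law under $\PP_0$ to
\[
L_t^\infty=\kappa(t)(1-t^2)^{-pK/2}\exp\big(\tfrac12\ip{S_\infty}{\cM_t^{-1}S_\infty}\big).
\]
Fatou's lemma gives $\E L_t^\infty\le1$. The Gaussian integral is thus finite for every $t\in(0,1)$, and
\[
\E L_t^\infty=\kappa(t)(1-t^2)^{-pK/2}\det(I-\cM_t^{-1}\Sigma)^{-1/2}
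\]
is real-analytic on this interval.

We next show that $\E L_t^\infty=1$ for small $t$. By \eqref{eq:sys} and the linear growth of $w$ and $u$,
\[
|\sH|+|\sG|\le|H'|+|G'|+C\sqrt t\,(1+\|X\|)\big(\sqrt d+|W^*|+|\sH|+|\sG|\big).
\]
With probability tending to one, $\|X\|\le C$ and $|H'|+|G'|+|W^*|\le C\sqrt d$. So there is an $R$, independent of small $t$, such that the solution satisfies $|S|\le R\sqrt d$ with probability tending to one. Equivalently, $\E_0[L_t;|S|\le R\sqrt d]\to1$. The variables $s,\hat s$ are sub-exponential, so Bernstein's inequality gives $\PP_0(|S|>x)\le Ce^{-cx^2}$ for $x\le R\sqrt d$. By Lemma \ref{lem:ratio}(b), $L_t\one\{|S|\le R\sqrt d\}$ is bounded in $L^2(\PP_0)$ when $t$ is small. Hence $\E L_t^\infty=1$ for small $t$, and by analyticity for all $t\in(0,1)$.

With \eqref{eq:detM}, this identity becomes $\det(\cM_t-\Sigma)=c_0t^{-j}\kappa(t)^2\det\mathcal K_t$. The right side does not vanish at $t=1$, so $\cM_1-\Sigma$ is invertible.

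Finally, completing the square shows that the probability measure $L_t^\infty\,{\rm Law}(T_\infty)$ is centred Gaussian with covariance $\Cov T_\infty+c^\top(\cM_t-\Sigma)^{-1}c$. As $t\to1$, it converges to the right side of \eqref{eq:star}. On the other hand, let $\varphi_\sigma$ be the density of $\cN(0,\sigma^2I_{pK})$. Then
\[
L_t^\infty=\kappa(t)(2\pi/t^3)^{pK/2}e^{\cF_t(S_\infty)}\varphi_{\sigma_t}(N_\infty).
\]
Against continuous test functions of compact support, the same measure therefore converges to $\PP_*$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $R,\eta>0$ and a continuous function $g$ with $\one\{|T|\le R\}\le g(T)\le\one\{|T|\le R+1\}$. Let $\sO^t$ and $T^t$ be the observable part and the moment vector of the solution of \eqref{eq:sys}. Let $\psi$ be continuous with values in $[0,1]$. For large $d$ and $t$ close to $1$, Lemma \ref{lem:ratio}(a) gives
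\begin{equation}\label{eq:low}
\E\big[\psi(\sO^t);\,|T^t|\le R+1\big]\ge(1-\eta)\,\kappa_*\int_{|x|\le R\sigma_t}\varphi_{\sigma_t}(x)\,\nu_x\big[\psi\,g\,e^{\cF}\big]\,{\rm d}x .
\end{equation}
Let $t\to1$ with $d$ fixed. By Lemma \ref{lem:local}(a), the integral tends to $c_R\,\nu_0[\psi ge^{\cF}]$, where $c_R=\int_{|x|\le R}\varphi_1$.

For the left side, use the same $X,W^*,H',G'$ for all $t$, and draw the labels from common uniform variables. Suppose $W^*$ has full column rank. The teacher fields converge to $XW^*$, and given $W^*$ their densities are bounded by a fixed integrable function. By Lusin's theorem, the label probabilities converge in probability. So the labels at time $t$ equal the true labels with probability tending to one.

Now solve \eqref{eq:sys} with the true labels. The condition $|T^t|\le R+1$ confines the solution to a fixed compact set. Every limit point of such solutions solves \eqref{eq:sys2} at $t=1$, and so gives a minimiser of \eqref{eq:erm}. Let $\epsilon_d\to0$ be the probability that $W^*$ is rank deficient or that there are several minimisers. The reverse Fatou lemma bounds the upper limit of the left side of \eqref{eq:low} by $\E\psi(\hat\sO)+\epsilon_d$. Thus
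\begin{equation}\label{eq:low2}
\E\psi(\hat\sO)+\epsilon_d\ge(1-\eta)\,c_R\,\kappa_*\,\nu_0\big[\psi\,g\,e^{\cF}\big].
\end{equation}
By approximation in $L^1$ of the two finite measures, \eqref{eq:low2} holds for all Borel $\psi$ with values in $[0,1]$.

By Lemmas \ref{lem:local}(b) and \ref{lem:mass}, the mass $\kappa_*\nu_0[ge^{\cF}]$ converges to $\E_{\PP_*}g$, which tends to one as $R\to\infty$. Apply \eqref{eq:low2} to both $\psi$ and $1-\psi$. Since $\eta$ is arbitrary and $c_R\to1$,
\[
\lim_{R\to\infty}\limsup_{d\to\infty}\sup_\psi\big|\E\psi(\hat\sO)-\kappa_*\nu_0[\psi ge^{\cF}]\big|=0 .
\]
In particular, the dummy value has vanishing probability. Replacing $g(T)$ by $\one\{|S|\le R\}$ changes the measure by at most $\kappa_*\nu_0[e^{\cF};|S|\le R+1,|T|\ge R]$. The upper limit of this quantity is at most $\PP_*(|T|\ge R)$, which tends to zero as $R\to\infty$. Normalising completes the proof.
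\end{proof}

\section{Proofs of the corollaries}
The last argument also allows any cut-off $g_R(S)$ between $\one\{|S|\le R\}$ and $\one\{|S|\le R+1\}$. We take $g_R$ continuous and work with the measure $\kappa_*g_Re^{\cF}\nu_0$.

\begin{proof}[Proof of Corollary \ref{cor:chaos}]
By exchangeability, we may assume that the chosen rows lie outside the blocks. Write $S=S'+S''$, where $S'$ is the centred contribution of the chosen rows. Under $\PP_0$ the two parts have independent limits, with covariances $\theta\Sigma$ and $(1-\theta)\Sigma$. Let $\nu''_x$ be the measures of Lemma \ref{lem:local} for the other rows. By \eqref{eq:dis}, the marginal of $\kappa_*g_Re^{\cF}\nu_0$ on the chosen rows has $\PP_0$-density $f_{d,R}(S')$, where
\[
f_{d,R}(x)=\kappa_*\,\nu''_{-N(x)}\big[(g_Re^{\cF})(x+S'')\big].
\]
By Lemma \ref{lem:local}(b), $f_{d,R}$ is uniformly bounded and converges locally uniformly to a continuous function $f_R$, given by the same formula for the Gaussian limit. As $R\to\infty$ through integers, $f_R$ increases to a strictly positive function $f$. Apply Lemma \ref{lem:mass} to $(S_\infty,S'_\infty)$. It shows that $f$ is the density of $\cN(0,\theta\Sigma+\theta^2\Delta)$ with respect to $\cN(0,\theta\Sigma)$.

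The true law of the chosen rows is thus approximated in total variation by the observable part of $f_R(S')\PP_0$, as $d\to\infty$ and then $R\to\infty$. Boundedness of $f_R$ gives contiguity in one direction. The other direction follows from $f>0$ and from $\PP_0(E')\le\PP_0(f_R\le\epsilon)+\epsilon^{-1}\E_0[f_R;E']$, valid for any event $E'$. If $\theta=0$, then $S'\to0$ and $f(0)=1$. This proves (i).

If $r$ and $\ell$ are differentiable, then $\xi=\nabla r(w)+\hat Vw-\hat mw^*$ and $\omega=z+V\nabla\ell(y,z)$. The observable part of a row then determines the row, so $\delta_d\to\frac12\E|f(S'_\infty)-1|$. This is the stated limit. It is below one because $f>0$. The linear statistic $N$ is non-degenerate under $\cN(0,\Sigma)$ and vanishes under $\cN(0,\Sigma+\Delta)$, by \eqref{eq:star}. So $\Delta\ne0$, and the limit is positive for $\theta>0$. This proves (ii).

For (iii), let $\mathsf n$ be the count among the chosen weight rows. Under $\PP_0$, each such row contributes the factor
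\[
1+d^{-1}\big(\tau(e^{ia}-1)-\tfrac12\Var\ip bs+o(1)\big)
\]
to the characteristic function of $(\mathsf n,S')$, at frequency $a$ for $\mathsf n$ and $b$ for the weight part of $S'$. Hence $\mathsf n$ converges to ${\rm Poisson}(\theta\tau)$, independently of $S'$. The limit is therefore the same under the true law. For $0<\theta<1$, the count among the remaining weight rows likewise converges to ${\rm Poisson}((1-\theta)\tau)$. Let $\theta\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Include $\psi_1$ and $\psi_2$ in the moment vector. By Lemma \ref{lem:local}(b), the law of $T$ under $\kappa_*g_Re^{\cF}\nu_0$ converges to $g_R\PP_*$. Letting $R\to\infty$ and using \eqref{eq:star} gives \eqref{eq:var}. The law $\PP_*$ is equivalent to ${\rm Law}(T_\infty|N_\infty=0)$. So the variance vanishes exactly when the $\PP_0$-limit of the statistic is a linear function of $N_\infty$, which is the stated condition. For the last claim, apply the result to the entries of $\tilde w\tilde w^\top$ and expand $\mathcal E$ to first order at $\bQ$.
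\end{proof}

\section{Proof for the cross-entropy and square losses}
\begin{proof}[Proof of Theorem \ref{thm:losses}]
Assumptions (A1) and (A3) are immediate. Curvature holds for any solution, since $A=(\lambda I+\hat V)^{-1}$.

\emph{Existence.} We look for a solution in which every matrix is a multiple of the identity, and we identify it with that multiple. Write $q=m^2+\varsigma$ and $\omega=mz^*+\sqrt\varsigma\,\omega'$, with $\omega'$ an independent standard Gaussian vector. The matrices $\E\,uz^{*\top}$, $\E\,uu^\top$ and $\E B$ commute with permutations of the classes, so they are scalar on the zero-sum hyperplane. Since $w=(\xi+\hat mw^*)/(\lambda+\hat V)$, it suffices to solve
\begin{equation}\label{eq:scal}
m=\frac\alpha\lambda\E\,uz^{*\top},\qquad\varsigma=\alpha V^2\E\,uu^\top,\qquad V=\frac1{\lambda+\alpha\E B}.
\end{equation}
We then set $\hat V=\alpha\E B$, $\hat q=\varsigma/V^2$ and $\hat m=m/V$. The $\omega$ block of the last equation in \eqref{eq:SE} follows by integration by parts in $\omega'$.

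For the cross-entropy, $u=e_y-{\rm softmax}(z)$ is bounded and non-zero, and $B$ is continuous with $0\prec B\preceq I$. The right sides of \eqref{eq:scal} define a continuous map of $[-C,C]\times[0,C]\times[1/(\lambda+\alpha),1/\lambda]$ into itself, for large $C$. Brouwer's theorem gives a fixed point, and there $\varsigma$ and $\hat V$ are positive.

For the square loss, let $\bar e_y$ be the zero-sum part of $e_y$. Then $u=(\bar e_y-\omega)/(1+V)$ and $B=1/(1+V)$. The third equation is $\lambda V+\alpha V/(1+V)=1$, which has a positive root. The first is $(\lambda+\frac\alpha{1+V})m=\frac\alpha{1+V}\E\,\bar e_yz^{*\top}$. The second is $\varsigma=\alpha V^2(1+V)^{-2}(\varsigma+c')$ with $c'>0$. It has a positive solution because $\alpha V/(1+V)<1$.

\emph{The overlap is positive.} Suppose $m\le0$, and let $u'$ be the value of $u$ at $\sqrt\varsigma\,\omega'$ with the same label. Monotonicity of $\omega\mapsto-u$ gives $\ip u{z^*}\ge\ip{u'}{z^*}$. By symmetry, $\E[z^*|y]=c''\bar e_y$ with $c''>0$. So $\E\ip{u'}{z^*}=c''\E\ip{u'}{\bar e_y}$, which is positive for both losses. This contradicts \eqref{eq:scal}. Hence $m>0$.

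\emph{The variance is positive.} Suppose it vanishes. By Corollary \ref{cor:clt}, $u^\top\Theta\tilde z$ and $\psi_1-\rho^\top\Theta\tilde w$ are constant for some $\Theta$. Given each label, $\tilde z$ has a density. By analyticity, $\nabla\ell(y,z)^\top\Theta\tilde z$ is then constant over all $y$ and $\tilde z$. Subtracting its values for two labels gives $(e_y-e_{y'})^\top\Theta=0$, so $\Theta=0$.

Thus $\tilde w^\top\nabla\mathcal E(\bQ)\tilde w$ is constant, where $w=mw^*+V\xi$. The lower right and off-diagonal blocks of $\nabla\mathcal E(\bQ)$ must vanish, so $\partial_m\mathcal E=0$ at fixed $q$. However, expanding the indicators of the $k$ decision cones in Hermite polynomials gives $1-\mathcal E=\sum_{j\ge0}c_j(m/\sqrt q)^j$. All $c_j$ are non-negative, and $c_j>0$ for some $j\ge1$. Since $0<m<\sqrt q$, we get $\partial_m\mathcal E<0$, a contradiction.
\end{proof}

\end{document}
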